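# Range invariance of an injective ill-posed monotone operator is equivalent to convexity of the images of small balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convergence theorems for Lavrentiev-type methods assume a range invariance condition on the derivative, either of Lipschitz type or, as in a paper of Argyros and George, of center type. We ask what these conditions say about the operator itself. Let $F$ be a continuous injective operator between real Hilbert spaces which is demiclosed (for instance, monotone) and locally ill-posed at an interior point $\hat x$ of its domain. We prove that $F$ is Fréchet differentiable and satisfies the Lipschitz-type condition near $\hat x$ if and only if it maps all closed balls near $\hat x$ onto convex sets. If $F$ is also weakly sequentially continuous, this happens exactly when the least squares problem over each such ball is uniquely solvable for all data. The equivalence is false without ill-posedness. For a continuous injective operator in dimension at least two, closed convex images still give the center-type condition for a dense set of initial guesses near $\hat x$.

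*Key words and phrases:* Ill-posed problems, Lavrentiev regularization, range invariance, center-Lipschitz condition, convexity principle, quasi-solutions.

*2020 Mathematics Subject Classification:* 47J06, 65J20, 47H05, 52A05.

## 1. Introduction

We consider the equation

$$F(x)=y, \tag{1.1}$$

where $F:D(F)\subseteq X\to Y$ is continuous, $D(F)$ is open, and $X,Y$ are real Hilbert spaces with $\dim X\ge2$. We fix a solution $\hat x$ and write $B(x,\rho)$ for the closed ball with center $x$ and radius $\rho$. Following [5], we call $F$ *locally ill-posed* at $\hat x$ if every ball around $\hat x$ contains a sequence with $F(x_n)\to F(\hat x)$ and $x_n\not\to\hat x$.

The main case is that of a *monotone* operator: $Y=X$ and $\langle F(x)-F(u),x-u\rangle\ge0$. Given data with $\|y-y^\delta\|\le\delta$ and an initial guess $x_0$, Lavrentiev's method approximates $\hat x$ by the solution $x_\alpha^\delta$ of

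$$F(x)+\alpha(x-x_0)=y^\delta . \tag{1.2}$$

George and Elmahdy [4] solve (1.2) by the iteration

$$x_{n+1}=x_n-(F'(x_n)+\alpha I)^{-1}\big(F(x_n)-y^\delta+\alpha(x_n-x_0)\big). \tag{1.3}$$

They use the following condition on a neighborhood $U$ of $\hat x$. Versions of it also appear in [2, 12, 15, 16].

**Assumption 1.** *$F$ is Fréchet differentiable on $U$, and there is $k_0>0$ such that for all $x,u\in U$ and $v\in X$ one can write*

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le k_0\|x-u\|\,\|v\| .$$

Argyros and George [1] point out that this is hard to check and can fail. They study (1.3) under a weaker condition.

**Assumption 2.** *As Assumption 1, but with the bound*

$$\|\Phi(x,u,v)\|\le L'\big(\|x-x_0\|+\|u-x_0\|\big)\|v\| .$$

These are Assumptions 6 and 8 of [1]. Both force the range of $F'(x)$ to be independent of $x$, and both are used as sufficient conditions in convergence proofs. Our question is whether they express a property of $F$ that can be stated without derivatives. We shall compare them with the following one.

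**Assumption 3.** *$F$ is injective on a ball $B(\hat x,R)\subseteq D(F)$ and maps every closed ball contained in $B(\hat x,R)$ onto a closed convex set.*

**Remark 1.1.** Call $F$ *demiclosed* if, within any closed ball in $D(F)$, the relations $x_n\rightharpoonup x$ and $F(x_n)\to z$ imply $F(x)=z$. Weakly sequentially closed operators are demiclosed. So are continuous monotone operators: monotonicity gives $\langle F(x+sv)-z,v\rangle\ge0$ for all $v$ and small $s>0$, and we let $s\to0$. For a demiclosed operator the closedness in Assumption 3 is automatic.

The closest earlier results concern well-posed maps. Polyak [13] proved that a map with a Lipschitz continuous, surjective derivative takes small balls to convex sets; see [7, 17] for extensions. Zampieri and Gorni [18] and Reißig [14] gave criteria for the image of a ball under a $C^2$ or $C^{1,1}$ diffeomorphism to be convex. On the ill-posed side, range invariance is known to give a factorization $F=F(\hat x)+F'(\hat x)\,r$ with a well-posed map $r$; see Kaltenbacher [9]. Polyak's principle applied to $r$ leads from Assumption 1 to convex images.

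Our contribution is the converse, which we have not found in the literature. It assumes neither differentiability of $F$ nor continuity of $F^{-1}$.

- If $F$ is demiclosed and locally ill-posed at $\hat x$, then Assumption 3 implies Assumption 1 on $B(\hat x,cR)$ with $k_0=C/R$, where $c,C$ are absolute constants (Theorem 3.2).
- If such an $F$ is also weakly sequentially continuous, then Assumption 1 with injective derivative is equivalent to uniqueness of quasi-solutions on all small balls (Theorem 3.4). A *quasi-solution* on a set $Q$, in the sense of V. K. Ivanov [8], is a minimizer of $\|F(x)-z\|$ over $Q$. Its uniqueness is one of the hypotheses used in [10].
- Assumption 3 alone implies Assumption 2 for a dense set of centers $x_0$ near $\hat x$ (Theorem 4.2). Assumption 1 may then fail on every ball, even for a strongly monotone $F$ (Example 6.2).

Thus ill-posedness forces additional regularity. Among monotone operators satisfying Assumption 3, the condition of [1] gains something over that of [4] near $\hat x$ only in the well-posed case, and there the gain is real.

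Section 2 derives differentiability and range invariance from Assumption 3. Section 3 treats ill-posed equations and Section 4 the center condition. Section 5 records the consequences for (1.3), and Section 6 contains examples.

## 2. Analysis of the convexity condition

In this section Assumption 3 holds. By translating and scaling we take $\hat x=0$ and $R=1$. The constants $c,C$, and those implied by $O(\cdot)$, are absolute. A statement about points of $B(0,c)$ is asserted for a sufficiently small $c$, which may decrease from one statement to the next. Numbered constants stay fixed. Put $\omega(t)=t\ln(1/t)$ and note that $\omega(t)^2=O(t)$.

Let $S$ be the inverse of $F|_{B(0,1)}$. The *arc* from $a$ to $b$ is

$$\gamma_{ab}(\theta)=S\big((1-\theta)F(a)+\theta F(b)\big),\qquad0\le\theta\le1 .$$

It lies in every closed ball inside $B(0,1)$ that contains $a$ and $b$. A piece of an arc is again an arc.

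**Lemma 2.1.** *Let $a,b\in B(0,1/8)$, $t=\|b-a\|>0$ and $\gamma=\gamma_{ab}$. Then $\gamma$ is continuous, and for $\theta<\theta'$*

$$\|\gamma(\theta')-\gamma(\theta)\|^2\le\|\gamma(\theta')-a\|^2-\|\gamma(\theta)-a\|^2. \tag{2.1}$$

*Every point $x$ of the arc satisfies*

$$\Big\|x-a-\frac{\|x-a\|}{t}(b-a)\Big\|\le4t\,\|x-a\|. \tag{2.2}$$

**Proof.** The point $\gamma(\theta)$ lies in the ball with diameter $[a,\gamma(\theta')]$, which is (2.1). Hence $\|\gamma(\theta)-a\|$ is strictly increasing and $\gamma$ has one-sided limits. These equal the values of $\gamma$, because $F$ is continuous and injective.

Write $x=a+s(b-a)/t+\eta n$, where $\eta\ge0$ and $n\perp b-a$ is a unit vector. The ball with center $(a+b)/2-n/4$ whose boundary passes through $a$ and $b$ is contained in $B(0,1)$, so it contains $x$. This gives $\eta\le2s(t-s)$, and in particular $0\le s\le t$. The left side of (2.2) is at most $2\eta\le4ts\le 4t\|x-a\|$. ∎

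Let $q=q(a,b)\in(0,1)$ be the parameter with $\|\gamma_{ab}(q)-a\|=t/2$. Put $\kappa(a,b)=1-2q$ and $\kappa(a,a)=0$.

The next lemma says that an arc is parametrized almost by a Möbius function. Its proof combines von Staudt's construction of addition by incidences with Hyers' argument [6] for approximately additive functions.

**Lemma 2.2.** *Let $a\ne b$ lie in $B(0,c)$, and let $t=\|b-a\|$, $q=q(a,b)$, $\kappa=\kappa(a,b)$ and $m=\gamma_{ab}(q)$. Then*

$$\gamma_{ab}(\theta)=a+M(\theta)(b-a)+O(t^2),\qquad M(\theta)=\frac{(1+\kappa)\theta}{1+\kappa(2\theta-1)}, \tag{2.3}$$

$$q(a,m)\le\max\{q,3/5\}. \tag{2.4}$$

**Proof.** Choose $z$ so that the triangle $a,b,z$ is equilateral. Let $\xi_0,\xi_1,\xi_2$ be the barycentric coordinates of the orthogonal projection of a point onto its plane. They are affine and $2/t$-Lipschitz. So (2.2) gives the following rule: if a linear relation among the $\xi_i$ with bounded coefficients holds up to $O(t)$ at both ends of an arc in $B(a,t)$, then it holds up to $O(t)$ along the arc.

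Let $n$ be the point at distance $t/2$ from $b$ on the arc from $b$ to $z$. Then $m=(a+b)/2+O(t^2)$ and $n=(b+z)/2+O(t^2)$. Put $w_1=q/(1-q)$, and choose $w_2>0$ with $F(n)=(w_1F(b)+w_2F(z))/(w_1+w_2)$. For $0\le\mu\le\lambda\le1$ define

$$P(\lambda,\mu)=S\Big(\frac{F(a)+\lambda w_1F(b)+\mu w_2F(z)}{1+\lambda w_1+\mu w_2}\Big)\in B(a,t).$$

The points $P(\lambda,0)$ form the arc from $a$ to $m$. Put $f(\lambda)=\sigma/(1-\sigma)$, where $\sigma=\|P(\lambda,0)-a\|/t$. Then $f$ increases from $f(0)=0$ to $f(1)=1$.

The point $P(\lambda,\mu)$ lies on the arc from $P(\lambda,0)$ to $z$ and on the arc from $P(\lambda-\mu,0)$ to $n$. By the rule, its coordinates satisfy

$$\xi_1=f(\lambda)\xi_0+O(t),\qquad \xi_1-\xi_2=f(\lambda-\mu)\xi_0+O(t).$$

In particular $\xi_2=f(\mu)\xi_0+O(t)$ at $P(\mu,\mu)$. This relation also holds at $b$. Hence it holds at $P(\lambda,\mu)$, which lies on the arc between these two points. Since $\xi_0+\xi_1+\xi_2=1$, we get $\xi_0\ge1/4$, and therefore

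$$f(\lambda)=f(\mu)+f(\lambda-\mu)+O(t).$$

Let $\Delta=\sup|f(\lambda)-\lambda|$. For $\lambda\le1/2$, the relation $f(2\lambda)=2f(\lambda)+O(t)$ gives $|f(\lambda)-\lambda|\le\Delta/2+Ct$. The same bound follows for $\lambda\ge1/2$ from $f(\lambda)+f(1-\lambda)=1+O(t)$. Hence $\Delta=O(t)$.

Now $P(\lambda,0)=\gamma_{ab}(\theta)$ with $\lambda/(1+\lambda)=M(\theta)$, so (2.3) holds for $\theta\le q$. For $\theta\ge q$, interchange $a$ and $b$ and keep the point $m$. Then $f(1)=1+O(t)$, which does not affect the argument.

Finally, let $q'=q(a,m)$. The point $\gamma_{ab}(qq')$ is at distance $t/4$ from $a$, so $M(qq')=1/4+O(t)$. Thus

$$\frac{(1-q)q'}{1-qq'}=\frac{M(qq')}{1-M(qq')}\le\frac38 ,$$

which gives $q'\le3/(8-5q)\le\max\{q,3/5\}$. ∎

Fix $c_0\le1/25$ such that Lemma 2.2 holds on $B(0,c_0)$. We record that $|M(\theta)-\theta|\le|\kappa|$ and

$$\gamma_{ab}(1/2)=\frac{1-\kappa}2\,a+\frac{1+\kappa}2\,b+O(t^2). \tag{2.5}$$

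The image of a ball may have empty interior, so the next statement needs a proof.

**Lemma 2.3.** *Let $a\in B(0,c_0)$, $\|u\|<c_0$ and $u\ne a$. Then $u$ lies on the arc from $a$ to some point of norm $c_0$.*

**Proof.** *Step 1: small distances have small parameters.* Choose $t>0$ with $B(u,t)\subseteq B(0,c_0)$, fix a unit vector $e$, and put

$$G=\{u+tv:\ \|v\|=1,\ |\langle v,e\rangle|\ge1/10\}.$$

The two balls $B(u\pm10te,\sqrt{99}\,t)$ cover $G$, lie in $B(0,1)$ and miss $u$. Their images are closed. So there is $\mu>0$ with $\|F(g)-F(u)\|\ge5\mu$ for all $g\in G$. Choose $0<d\le t/100$ such that $\|F(x)-F(u)\|\le\mu$ on $B(u,2d)$. Choose an integer $k$ with $2^{1-k}t\le d$, and put $\tau=2^{-1/k}\in(3/5,1)$.

Let $x\in B(u,d)$ and $g\in G$. Let $g_j$ be the point at distance $2^{-j}\|g-x\|$ from $x$ on the arc from $x$ to $g$. Its parameter is $q_0\cdots q_{j-1}$, where $q_i=q(x,g_i)$. Since $g_k\in B(u,2d)$,

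$$q_0\cdots q_{k-1}=\frac{\|F(g_k)-F(x)\|}{\|F(g)-F(x)\|}\le\frac{2\mu}{4\mu}=\tau^k .$$

Thus $q_i\le\tau$ for some $i<k$, and by (2.4) for all later $i$. So the parameter of $g_j$ is at most $\tau^j$ for every $j\ge k$.

*Step 2: a short prolongation.* Take $u_0\ne u$ on the arc from $a$ to $u$ with $\|u_0-u\|\le2^{-k-1}t$. Suppose that $0<d_j:=\|u_j-u\|\le2^{-k-j-1}t$. There is $g=u+tv\in G$ with $\|v-(u-u_j)/d_j\|\le1/8$. Let $u_{j+1}$ be the point at distance $d_j$ from $u_j$ on the arc from $u_j$ to $g$. The unit vector along $g-u_j$ is within $1/50$ of $v$, so (2.2) gives

$$\|u_{j+1}-u\|\le\Big(\frac18+\frac1{50}+8t\Big)d_j\le\frac{d_j}2 .$$

By Step 1, the parameter $\theta_j$ of $u_{j+1}$ satisfies $0<\theta_j\le\tau^{k+j}$. We stop if $u_{j+1}=u$. By induction, for $j\ge1$,

$$F(u_j)=\lambda_jF(u_0)+(1-\lambda_j)z_j,\qquad\lambda_j=\prod_{i<j}(1-\theta_i),\quad z_j\in F(B(u,t)).$$

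The last or limiting value $\lambda$ of $\lambda_j$ lies in $(0,1)$. Since $F(B(u,t))$ is closed, $F(u)=\lambda F(u_0)+(1-\lambda)z$ for some $z\in F(B(u,t))$. So the segment from $F(a)$ to $F(u)$ can be prolonged inside $F(B(0,c_0))$.

*Step 3: the maximal prolongation.* The numbers $\theta\ge0$ with $F(a)+\theta(F(u)-F(a))\in F(B(0,c_0))$ form a closed interval. If it were unbounded, the preimages would converge as $\theta\to\infty$ by (2.1), contradicting the continuity of $F$. At its right end the preimage has norm $c_0$, since otherwise Step 2 would apply there. ∎

**Lemma 2.4.** *For $a\ne b$ in $B(0,c)$ and $t=\|b-a\|$,*

$$\kappa(a,b)=O(\omega(t)),\qquad\gamma_{ab}(\theta)=a+\theta(b-a)+O(t\,\omega(t)), \tag{2.6}$$

$$\kappa\big(a,\gamma_{ab}(1/2)\big)=\tfrac12\kappa(a,b)+O(t). \tag{2.7}$$

**Proof.** By Lemma 2.3, prolong the arc at both ends to points $a',b'$ with $\|a'-a\|=\|b'-b\|=t/2$. Put $t'=\|b'-a'\|$, $\kappa=\kappa(a,b)$ and $\kappa'=\kappa(a',b')$. Then $t\le t'\le2t$, and (2.2) gives $t'=2t+O(t^2)$.

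On the long arc use the variables $\vartheta=2\theta-1$ and $s=2M(\theta)-1$, so that $\vartheta=(s-\kappa')/(1-\kappa's)$. By (2.2) and (2.3), the points $a$, $\gamma_{ab}(q)$, $b$ correspond to $s_-=-\frac12+O(t)$, $s_0=O(t)$, $s_+=\frac12+O(t)$. Hence

$$\frac{1-\kappa}{1+\kappa}=\frac q{1-q}=\frac{\vartheta_0-\vartheta_-}{\vartheta_+-\vartheta_0}=\frac{s_0-s_-}{s_+-s_0}\cdot\frac{1-\kappa's_+}{1-\kappa's_-}=\frac{1-\kappa'/2}{1+\kappa'/2}+O(t).$$

Thus $\kappa=\kappa'/2+O(t)$.

Repeat this step until the chord length first exceeds a small absolute constant $c'\le c_0/4$; we take $c\le c'/2$. The chord lengths satisfy $(3/2)^jt\le t_j\le2^jt$, and all endpoints have norm at most $c+2c'<c_0$. The number $N$ of steps is $O(\ln(1/t))$, and

$$|\kappa|\le2^{-N}+C\sum_{j<N}2^{-j}t_j\le t/c'+CNt .$$

Together with (2.3), this proves (2.6).

Let $\kappa_1$ be the left side of (2.7). Compute $\gamma_{ab}(1/4)$ first from (2.3), and then by applying (2.5) twice. This gives

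$$\frac{1+\kappa}{4-2\kappa}=\frac{(1+\kappa)(1+\kappa_1)}4+O(t).$$

Since $\kappa^2=O(t)$, (2.7) follows. ∎

**Lemma 2.5.** *At every $a\in B(0,c)$ the operator $F$ has an injective Fréchet derivative, whose range is $E=\operatorname{span}\big(F(B(0,c_0))-F(0)\big)$. For $a,b\in B(0,c)$ and $t=\|b-a\|$,*

$$\ell_a(b):=F'(a)^{-1}\big(F(b)-F(a)\big)=\big(1+2\kappa(a,b)\big)(b-a)+O(t^2), \tag{2.8}$$

$$\|F'(a)^{-1}F'(b)-I\|\le C\Big(t+\sup_{x,x'\in B(b,t)}|\kappa(x,x')|\Big)=O(\omega(t)). \tag{2.9}$$

**Proof.** *Arcs have an initial velocity.* Let $b_j=\gamma_{ab}(2^{-j})$, $t_j=\|b_j-a\|$, $\kappa_j=\kappa(a,b_j)$ and $v_j=2^j(b_j-a)$. By (2.5),

$$v_{j+1}=(1+\kappa_j)v_j+O(t_j\|v_j\|).$$

So $t_j\le(3/4)^jt$, $\sum|\kappa_j|=O(\omega(t))$ and $v_j=v_0+O(t\omega(t))$. The $v_j$ therefore converge to $(1+\sum\kappa_j)v_0+O(t^2)$. Summing (2.7) gives $\sum\kappa_j=2\kappa_0+O(t)$.

For $2^{-j-1}\le\theta\le2^{-j}$, (2.6) gives $(\gamma_{ab}(\theta)-a)/\theta=v_j+O(t\,\omega(t_j))$. Hence $\gamma_{ab}'(0)$ exists and equals the right side of (2.8). For the moment we take $\gamma_{ab}'(0)$ as the definition of $\ell_a(b)$. In particular,

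$$\|\ell_a(b)-(b-a)\|\le\|b-a\|/4. \tag{2.10}$$

*The velocity is linear in the direction.* By Lemma 2.3, the convex cone generated by $F(B(0,c_0))-F(a)$ is symmetric, so it equals $E$. The same lemma shows the following.

(∗) For any $0<t\le2c$, every nonzero $h\in E$ is a positive multiple of $F(b)-F(a)$ for some $b$ with $\|b-a\|=t$.

Consequently

$$\Lambda h=\lim_{\theta\downarrow0}\frac{S(F(a)+\theta h)-a}\theta$$

exists for all $h\in E$, and $\Lambda(F(b)-F(a))=\ell_a(b)$. The map $\Lambda$ is positively homogeneous. It is also additive: apply (2.6) at the parameter $1/2$ to the arc between $S(F(a)+\theta h_1)$ and $S(F(a)+\theta h_2)$, whose chord has length of order at most $\theta$. So $\Lambda$ is linear.

By (∗), (2.10) and the boundedness of $F$ near $a$, the map $\Lambda$ is injective and has a bounded inverse on $V=\Lambda E$. By (2.10), no nonzero vector is orthogonal to $V$. So $\Lambda^{-1}$ extends to a bounded operator $A_a:X\to Y$. The identity $F(b)-F(a)=A_a\ell_a(b)$ shows that $F$ is Fréchet differentiable at $a$, with $F'(a)=A_a$.

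*The range of $A_a$ is $E$.* Fix $t$ so small that $F$ is bounded on $B(a,t)$. By repeated use of (2.10), every $v$ with $\|v\|\le t$ can be written as $\sum_{j\ge0}4^{-j}\ell_a(x_j)$ with $x_j\in B(a,t)$. So $\frac34A_av$ lies in the closed convex set $F(B(a,t))-F(a)\subseteq E$.

*The operator $A_a$ is injective.* Suppose $A_av=0$ with $\|v\|=1$, and take unit vectors $w_n\in V$ tending to $v$. By (∗) there are $x_n$ with $\|x_n-a\|=t$ and $\ell_a(x_n)=s_nw_n$, $s_n>0$. By (2.10), $|s_n-t|\le t/4$, and $x_n\in B(a+tv,3t/4)$ for large $n$. But $F(x_n)-F(a)=s_nA_aw_n\to0$, whereas the image of this ball is closed and does not contain $F(a)$. This is a contradiction.

It follows that $V=X$ and that (2.8) holds.

Finally, let $T=F'(a)^{-1}F'(b)$ and $\|x-b\|=t=\|b-a\|$. Then

$$T\ell_b(x)=\ell_a(x)-\ell_a(b). \tag{2.11}$$

By (2.8), $\|(T-I)\ell_b(x)\|\le Ct\,(t+\sup|\kappa|)$, with the supremum as in (2.9). The vectors $\ell_b(x)$ have norm at least $3t/4$, and by (∗) they point in all directions. This proves (2.9). ∎

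Put $A=F'(0)$ and $r=\ell_0$. By (2.11), $r$ is Fréchet differentiable. We fix $c_1>0$ so small that the preceding lemmas hold on $B(0,c_1)$ and, on this ball,

$$F=F(0)+Ar,\qquad r'(x)=A^{-1}F'(x),\qquad\|r'(x)-I\|\le1/4 . \tag{2.12}$$

By Banach's fixed point theorem, $r^{-1}$ is defined on $B(0,c_1/2)$. It multiplies distances by factors between $4/5$ and $4/3$.

## 3. Equivalent conditions for ill-posed equations

Ill-posedness removes the logarithm from (2.6). The reason is that an arc can be moved a fixed distance along directions that $F$ barely detects, and $\kappa$ changes only by $O(t)$ during the whole motion.

**Lemma 3.1.** *In the setting of Section 2, let $F$ be demiclosed and locally ill-posed at $0$. Then $|\kappa(a,b)|\le C\|b-a\|$ for $a,b\in B(0,c_1/100)$.*

**Proof.** Take $x_n\in B(0,c_1)$ with $F(x_n)\to F(0)$ and $\inf\|x_n\|>0$. By (2.12), the unit vectors $e_n=r(x_n)/\|r(x_n)\|$ satisfy $Ae_n\to0$.

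Let $t=\|b-a\|>0$ and $\kappa=\kappa(a,b)$. Choose an integer $N$ with $c_1/8\le Nt\le c_1/4$. Put $w_{-1}=r(a)$, $w_1=r(b)$, $w_0=(w_{-1}+w_1)/2$, and

$$P_i^j=r^{-1}(w_i+jte_n),\qquad i\in\{-1,0,1\},\quad0\le j\le N+1 .$$

All arguments of $r^{-1}$ lie in $B(0,c_1/2)$. The points with $j=0$ are $a$, $\gamma_{ab}(1/2)$ and $b$.

As $n\to\infty$ we have $F(P_i^j)=F(P_i^0)+jtAe_n\to F(P_i^0)$. Since $F$ is demiclosed and injective, $P_i^0$ is the only weak cluster point of $P_i^j$. Thus $P_i^j\rightharpoonup P_i^0$.

Let $1\le j\le N$ and $\varepsilon\in\{0,1\}$. The points $P_{-1}^{j-\varepsilon}$ and $P_1^{j+\varepsilon}$ are at most $5t$ apart, and $F(P_0^j)$ is the midpoint of their images. By (2.5) there is $\kappa_n=\kappa_n(j,\varepsilon)\in[-1,1]$ with

$$P_0^j=\frac{1-\kappa_n}2P_{-1}^{j-\varepsilon}+\frac{1+\kappa_n}2P_1^{j+\varepsilon}+O(t^2). \tag{3.1}$$

Pass to the weak limit and compare with (2.5) for $a,b$. This shows that every cluster value of $(\kappa_n)$ is $\kappa+O(t)$. There are finitely many pairs $(j,\varepsilon)$, so we can fix $n$ such that $\kappa_n=\kappa+O(t)$ for all of them. Then (3.1) holds with $\kappa$ in place of $\kappa_n$.

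Subtracting the case $\varepsilon=0$ from the case $\varepsilon=1$ gives

$$(1+\kappa)(P_1^{j+1}-P_1^j)-(1-\kappa)(P_{-1}^j-P_{-1}^{j-1})=O(t^2).$$

Put $V_+=P_1^{N+1}-P_1^1$ and $V_-=P_{-1}^N-P_{-1}^0$. Summation over $j$ yields

$$(1+\kappa)(V_+-V_-)+2\kappa V_-=O(Nt^2)=O(t).$$

The distance bounds for $r^{-1}$ give $\|V_+-V_-\|\le6t$ and $\|V_-\|\ge c_1/10$. Hence $\kappa=O(t)$. ∎

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $F$ be continuous, demiclosed and locally ill-posed at $\hat x$, and let Assumption 3 hold. Then $F$ is Fréchet differentiable on $B(\hat x,cR)$, its derivative is injective there, and Assumption 1 holds on this ball with $k_0=C/R$.*

**Proof.** Insert Lemma 3.1 into (2.9), put $\Phi(x,u,v)=(F'(u)^{-1}F'(x)-I)v$, and undo the scaling. ∎

For the opposite direction we use Polyak's argument [13], in a form that also serves Example 6.2.

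**Lemma 3.3.** (cf. [13]) *Let $Q$ be a closed ball of radius $\rho$, and let $r:Q\to X$ be such that $r-I$ is $1/3$-Lipschitz. Suppose that for all $a,b\in Q$ there is $\theta\in(0,1)$ with*

$$\Big\|r\Big(\frac{a+b}2\Big)-(1-\theta)r(a)-\theta r(b)\Big\|\le\frac{\|a-b\|^2}{12\rho}. \tag{3.2}$$

*Then $r(Q)$ is closed and convex.*

**Proof.** The set $r(Q)$ is closed because $r$ is bi-Lipschitz. Put $m=(a+b)/2$ and $s=\|a-b\|^2/(8\rho)$. The parallelogram law gives $B(m,s)\subseteq Q$, and Banach's fixed point theorem gives $B(r(m),2s/3)\subseteq r(B(m,s))$. So $r(Q)$ contains an inner point of every segment joining two of its points. A closed set with this property is convex. ∎

**Theorem 3.4.** *Let $F$ be continuous, demiclosed and locally ill-posed at $\hat x$. Then the following are equivalent.*

(a) *Assumption 1 holds on some ball around $\hat x$, and $F'(\hat x)$ is injective.*

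(b) *Assumption 3 holds for some $R>0$.*

*If $F$ is also weakly sequentially continuous, they are equivalent to:*

(c) *There is $R>0$ such that, for every closed ball $Q\subseteq B(\hat x,R)$ and every $z\in Y$, the function $\|F(x)-z\|$ has exactly one minimizer in $Q$.*

**Proof.** Theorem 3.2 gives (b) ⇒ (a).

Let (a) hold on $B(\hat x,R)$, where we may assume $3k_0R\le1$. Put $A=F'(\hat x)$ and $T(x)=A^{-1}F'(x)$. Assumption 1 gives

$$\|T(x)-I\|\le\tfrac13,\qquad\|T(x)-T(u)\|\le\tfrac43k_0\|x-u\|.$$

Integration along segments shows that $r=A^{-1}(F-F(\hat x))$ is well defined and that $r'=T$. In particular $r$ and $F$ are injective. For $\theta=1/2$ the left side of (3.2) is at most $k_0\|a-b\|^2/6$. So Lemma 3.3 applies to every closed ball $Q\subseteq B(\hat x,R)$. Thus $r(Q)$ is convex and weakly compact, and so is $F(Q)=F(\hat x)+Ar(Q)$. This proves (b).

The projection theorem gives (b) ⇒ (c).

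Assume (c). Taking $z=F(x)$ shows that $F$ is injective on $B(\hat x,R)$. Each $F(Q)$ is weakly sequentially compact, and hence weakly closed by the Eberlein–Šmulian theorem. Every point of $Y$ has exactly one nearest point in $F(Q)$. By Klee's theorem [11], a weakly closed subset of a Hilbert space with this property is convex. This proves (b). ∎

**Remark 3.5.** Suppose that $\dim X=\infty$ and that $F$ is completely continuous, meaning that $x_n\rightharpoonup x$ implies $F(x_n)\to F(x)$. Then all hypotheses of Theorem 3.4 hold at every point of $D(F)$. For such operators, uniqueness of quasi-solutions on small balls by itself forces differentiability and Assumption 1.

Injectivity cannot be dropped from Assumption 3. For a unit vector $e$, the monotone operator $F(x)=\langle x,e\rangle^3e$ maps balls onto segments. It violates Assumption 1 near $0$, because $F'(0)=0$.

## 4. The center condition

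We return to the setting of Section 2, so neither ill-posedness nor demiclosedness is assumed. The first lemma identifies the part of $F'$ that can fail to be Lipschitz. It has the form known from Weyl's formula for connections with the same geodesics.

**Lemma 4.1.** *Let $x_0\in B(0,c)$, $0<t\le c$ and $W(u)=F'(x_0)^{-1}F'(x_0+u)-I$. There is $p=p(x_0,t)\in X$ such that*

$$W(u)v=\langle p,u\rangle v+\langle p,v\rangle u+O(t\|v\|)\qquad(\|u\|=t,\ v\in X). \tag{4.1}$$

**Proof.** By (2.5), $\kappa(b,a)=-\kappa(a,b)+O(\|b-a\|)$. We claim that

$$\kappa(a,b)+\kappa(b,z)+\kappa(z,a)=O(t) \tag{4.2}$$

whenever $a,b,z$ are near $0$ and their mutual distances lie in $[t/2,4t]$.

Consider first any triangle with sides at most $5t$ and area at least $t^2/16$. Let $\xi_a,\xi_b,\xi_z$ be the barycentric coordinates of the projection of $S\big((F(a)+F(b)+F(z))/3\big)$ onto its plane. They are $O(1)$. This point lies on the arc from $z$ to $\gamma_{ab}(1/2)$, so (2.2) and (2.5) give

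$$\xi_b-\xi_a=\kappa(a,b)(\xi_a+\xi_b)+O(t).$$

The same holds for the other two sides. By (2.6), each coordinate is then $\frac13+O(\omega(t))$, so $\xi_b-\xi_a=\frac23\kappa(a,b)+O(t)$. Adding the three relations gives (4.2).

For a triple as in the claim, take a plane containing it. Choose a fourth point in this plane, within distance $t$ of $a$ and at distance at least $t/4$ from the three side lines. This is possible, because the excluded strips cover an area of at most $3t^2<\pi t^2$ in the disc. Adding (4.2) for the three new triangles proves the claim.

Put $m(h)=2\kappa(x_0,x_0+h)$. Let $\|u\|=t$ and $\frac32t\le\|h\|\le3t$. Apply (2.11) to the points $x_0$, $x_0+u$, $x_0+h$, and insert (2.8) and (4.2). Since $W(u)$ and $m$ are $O(\omega(t))$, we obtain

$$W(u)(h-u)=m(u)(h-u)+(m(h)-m(u))u+O(t^2). \tag{4.3}$$

Subtract the same formula for $-h$ and divide by two:

$$W(u)h=m(u)h+\tfrac12(m(h)-m(-h))u+O(t^2).$$

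Fix one vector $u_*$ of norm $t$, and put $p=(W(u_*)-m(u_*)I)^*u_*/t^2$. Then $\|p\|=O(\ln(1/t))$. Taking $u=u_*$ in the last formula and forming the inner product with $u_*$ gives $\frac12(m(h)-m(-h))=\langle p,h\rangle+O(t)$. Hence, for every $u$ of norm $t$,

$$W(u)v=m(u)v+\langle p,v\rangle u+O(t\|v\|).$$

Comparison with (4.3) yields $m(h)-m(u)=\langle p,h-u\rangle+O(t)$.

Now choose $h$ by $r(x_0+h)=2r(x_0+u)-r(x_0)$. Then $x_0+u$ has the parameter $1/2$ on the arc from $x_0$ to $x_0+h$. By (2.6) and (2.7), $h=2u+O(t\omega(t))$ and $m(h)=2m(u)+O(t)$. Therefore $m(u)=\langle p,u\rangle+O(t)$, and (4.1) follows. ∎

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $F$ be continuous and satisfy Assumption 3. For every $z\in B(\hat x,cR)$ and $0<d\le cR$ there is $x_0\in B(z,d)$ such that Assumption 2 holds on $B(\hat x,3cR)$ with center $x_0$ and*

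$$L'=\frac CR\ln\frac Rd .$$

**Proof.** Let $\hat x=0$ and $R=1$. Fix a unit vector $e$ and put $\phi(x)=\langle r'(x)e,e\rangle$. By (2.9), $\phi$ is continuous and its oscillation on $B(z,2d)$ is $O(\omega(d))$. Ekeland's variational principle [3] gives $x_0\in B(z,d)$ with

$$\phi(x)\ge\phi(x_0)-C\ln(1/d)\,\|x-x_0\|\qquad(x\in B(z,2d)). \tag{4.4}$$

Let $0<t\le d$, and take $p$ from Lemma 4.1. Put $e'=r'(x_0)^*e$, so that $\|e'-e\|\le1/4$. If $p\ne0$, put $n=p/\|p\|$ and $u=-tn$. Then

$$\begin{aligned}\phi(x_0+u)-\phi(x_0)&=\langle W(u)e,e'\rangle\\&=-t\|p\|\big(\langle e,e'\rangle+\langle n,e\rangle\langle n,e'\rangle\big)+O(t)\le-\tfrac12t\|p\|+Ct .\end{aligned}$$

By (4.4), $\|p\|\le C\ln(1/d)$. Hence $\|W(u)\|\le C\ln(1/d)\|u\|$ for $\|u\|\le d$. For $d\le\|u\|\le5c$ the same bound follows from (2.9). Finally,

$$F'(u)^{-1}\big(F'(x)-F'(u)\big)=F'(u)^{-1}F'(x_0)\,\big(W(x-x_0)-W(u-x_0)\big),$$

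and $\|F'(u)^{-1}F'(x_0)\|\le2$. ∎

The theorem asserts that good centers exist. It does not give a procedure for finding them.

## 5. Convergence and error bounds

With Theorem 3.2, the usual analysis of (1.3) (cf. [4, 15, 16]) applies under hypotheses that do not mention $F'$.

**Theorem 5.1.** *Let $F$ be continuous, monotone and locally ill-posed at $\hat x$, and let Assumption 3 hold. With $c,C$ from Theorem 3.2, suppose that*

$$\eta:=\|x_0-\hat x\|+\frac\delta\alpha\le R\min\Big\{\frac c3,\frac1{4C}\Big\}.$$

*Then (1.3) is well defined and converges quadratically to $x_\alpha^\delta$. Moreover,*

$$\|x_n-\hat x\|\le8\eta\,4^{-2^n}+2\big\|\alpha(F'(x_0)+\alpha I)^{-1}(x_0-\hat x)\big\|+\frac{2\delta}\alpha . \tag{5.1}$$

**Proof.** Assumption 1 holds on $B(\hat x,3\eta)$, and $k_0\eta\le1/4$. Since $F$ is monotone and differentiable on $B(\hat x,\eta)$, equation (1.2) has a unique solution $x_\alpha^\delta$ in that ball [16, Theorem 1.1]. Monotonicity also gives

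$$\|(F'(x)+\alpha I)^{-1}\|\le1/\alpha,\qquad\|(F'(x)+\alpha I)^{-1}F'(x)\|\le1 .$$

So the errors $\epsilon_n=\|x_n-x_\alpha^\delta\|$ satisfy $\epsilon_0\le2\eta$ and $\epsilon_{n+1}\le k_0\epsilon_n^2/2$. By induction, $\epsilon_n\le8\eta\,4^{-2^n}$ and $x_n\in B(\hat x,3\eta)$.

Put $e=x_\alpha^\delta-\hat x$. By Assumption 1, $F(x_\alpha^\delta)-y=F'(x_0)(e+w)$ with $\|w\|\le2k_0\eta\|e\|\le\|e\|/2$. Equation (1.2) becomes

$$(F'(x_0)+\alpha I)e=y^\delta-y+\alpha(x_0-\hat x)-F'(x_0)w .$$

Solving for $e$ and absorbing the last term gives (5.1). ∎

Suppose in addition that $F'(x_0)$ is self-adjoint and that the source condition of [1] holds. That is, $x_0-\hat x=\varphi(F'(x_0))v$ with $\|v\|\le1$ and $\sup_\lambda\alpha\varphi(\lambda)/(\lambda+\alpha)\le\varphi(\alpha)$. Then the last two terms of (5.1) add up to at most $2(\varphi(\alpha)+\delta/\alpha)$.

## 6. Examples

The first example is an ill-posed relative of the boundary value problem in [1, Example 5.1].

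**Example 6.1.** Let $X=Y=L^2(0,1)$ and $n\ge2$. Let $F(x)=u$ be the solution of

$$-u''+u|u|^{1/n}=x,\qquad u(0)=u(1)=0 .$$

Testing the difference of two such equations with $u_1-u_2$ shows that $F$ is monotone and is Lipschitz from $H^{-1}$ to $H_0^1$. So $F$ is completely continuous on $X$. It is clearly injective.

Let $G$ be the Green operator of $-u''$, and let $x\ne0$. Since $u=F(sx)$ satisfies $u=sGx-G(u|u|^{1/n})$, we have, as $s\downarrow0$,

$$F(sx)=sGx-s^{1+1/n}G\big(Gx\,|Gx|^{1/n}\big)+o(s^{1+1/n}).$$

Assumption 1 near $0$ would force a remainder of order $s^2$, so it fails. By Theorem 3.4, every neighborhood of $0$ contains a ball whose image is not convex, and a ball on which some datum has at least two quasi-solutions.

The second example shows that neither ill-posedness nor demiclosedness can be omitted from Theorem 3.2.

**Example 6.2.** Let $X$ be separable. We construct a strongly monotone $F:X\to X$ that satisfies Assumption 3 at every point with $R=1/3$, and satisfies Assumption 1 on no ball.

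Fix a unit vector $e$ and a dense sequence of distinct points $z_k$. We define $C^1$ maps $r_k$, smooth off $\{z_1,\dots,z_k\}$, such that $\sup\|r_k'-I\|<1/4$ and

$$\beta(r_k):=\sup\operatorname{dist}\big(r_k''(x)[h,h],\ \mathbb R\,r_k'(x)h\big)<1 .$$

The supremum is over all smooth points $x$ and unit vectors $h$. Start with $r_0=I$.

Given $r=r_{k-1}$, write $z=z_k$. Choose a ball around $z$ of radius less than $1/2$, at positive distance from $z_1,\dots,z_{k-1}$, on which $r''$ is bounded. Let $\chi$ be a smooth radial cutoff supported in this ball and equal to $1$ near $z$. Put

$$g(x)=\varepsilon\chi(x)\langle x-z,e\rangle\ln\|x-z\|,\qquad r_k=r(z)+\exp(g)\,(r-r(z)),$$

with $g(z)=0$. Away from the singular points,

$$r_k'h=\exp(g)\big(r'h+(g'h)(r-r(z))\big),$$

$$r_k''[h,h]=2(g'h)\,r_k'h+\exp(g)\Big(r''[h,h]+\big(g''[h,h]-(g'h)^2\big)(r-r(z))\Big).$$

Let $s=\|x-z\|$. With constants depending on $k$, the quantities $g$, $g'$, $g''$ are $O(\varepsilon s|\ln s|)$, $O(\varepsilon|\ln s|)$, $O(\varepsilon/s)$, while $r-r(z)=O(s)$. Thus $r_k$ is $C^1$, $r_k'=r'+O(\varepsilon)$ uniformly, and $\beta(r_k)\le\beta(r)+O(\varepsilon)$. Take $\varepsilon>0$ so small that the two required bounds persist and

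$$\|r_k'(x)-r_{k-1}'(x)\|\le2^{-k}\min\{1,\|x-z_1\|,\dots,\|x-z_{k-1}\|\}. \tag{6.1}$$

The limit $F=\lim r_k$ is $C^1$ and satisfies $\|F'-I\|\le1/4$, so it is strongly monotone. As $s\downarrow0$,

$$\big(r_k'(z_k+se)-r_k'(z_k)\big)e=2\varepsilon s\ln s\;r_{k-1}'(z_k)e+O(s).$$

By (6.1), the later steps change this only by $O(s)$. So $F'$ is not Lipschitz at any $z_k$, and Assumption 1 fails on every ball.

It remains to check convexity. Let $[a,b]$ be a segment of length $t$ that misses $z_1,\dots,z_k$, and let $m$ be its midpoint. Its image under $r_k$ has speed between $3/4$ and $5/4$, and the unit tangent of this image is $4/3$-Lipschitz in the parameter. If $T$ is the unit tangent at $m$, then

$$r_k(m)-r_k(a)=\lambda_1T+E_1,\qquad r_k(b)-r_k(m)=\lambda_2T+E_2,$$

where $\lambda_i\in[3t/8,5t/8]$ and $\|E_i\|\le5t^2/24$. With $\theta=\lambda_1/(\lambda_1+\lambda_2)\in[3/8,5/8]$, the left side of (3.2) is therefore at most $t^2/4$. By continuity, this bound with some $\theta\in[3/8,5/8]$ extends to all segments and then to $F$. Lemma 3.3 now applies to every ball of radius at most $1/3$.

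Thus the hypothesis of [4] holds nowhere for this operator, whereas by Theorem 4.2 the center condition of [1] holds around each point of a dense set.

Finally, let $\dim X=\infty$ and let $K$ be an injective compact linear operator on $X$. Then $KF$ satisfies Assumption 3 and is locally ill-posed at every point, but it satisfies Assumption 1 on no ball. So demiclosedness is also needed in Theorem 3.2.

## References

[1] **Argyros, I.K. and S. George,** Improved convergence conditions of a Lavrentiev-type method for nonlinear ill-posed equations by using restricted convergence domains, *Annales Univ. Sci. Budapest., Sect. Comp.*, **46** (2017), 355–371.

[2] **Boţ, R.I. and B. Hofmann,** Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space, arXiv:1607.05737.

[3] **Ekeland, I.,** On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.

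[4] **George, S. and A.I. Elmahdy,** Quadratic convergence yielding iterative method for nonlinear ill-posed operator equations, *Comput. Methods Appl. Math.*, **12** (2012), 32–45.

[5] **Hofmann, B. and O. Scherzer,** Local ill-posedness and source conditions of operator equations in Hilbert spaces, *Inverse Problems*, **14** (1998), 1189–1206.

[6] **Hyers, D.H.,** On the stability of the linear functional equation, *Proc. Nat. Acad. Sci. USA*, **27** (1941), 222–224.

[7] **Ivanov, G.E.,** Nonlinear images of sets. I: Strong and weak convexity, *J. Convex Anal.*, **27** (2020), 361–380.

[8] **Ivanov, V.K.,** On linear problems which are not well-posed, *Dokl. Akad. Nauk SSSR*, **145** (1962), 270–272.

[9] **Kaltenbacher, B.,** Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596.

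[10] **Kaltenbacher, B. and A. Klassen,** On convergence and convergence rates for Ivanov and Morozov regularization and application to some parameter identification problems in elliptic PDEs, arXiv:1801.10181.

[11] **Klee, V.,** Convexity of Chebyshev sets, *Math. Ann.*, **142** (1961), 292–304.

[12] **Mahale, P. and M.T. Nair,** Iterated Lavrentiev regularization for nonlinear ill-posed problems, *ANZIAM J.*, **51** (2009), 191–217.

[13] **Polyak, B.T.,** Convexity of nonlinear image of a small ball with applications to optimization, *Set-Valued Anal.*, **9** (2001), 159–168.

[14] **Reißig, G.,** Convexity of reachable sets of nonlinear ordinary differential equations, *Autom. Remote Control*, **68** (2007), 1527–1543.

[15] **Semenova, E.V.,** Lavrentiev regularization and balancing principle for solving ill-posed problems with monotone operators, *Comput. Methods Appl. Math.*, **10** (2010), 444–454.

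[16] **Tautenhahn, U.,** On the method of Lavrentiev regularization for nonlinear ill-posed problems, *Inverse Problems*, **18** (2002), 191–207.

[17] **Uderzo, A.,** On the Polyak convexity principle and its application to variational analysis, arXiv:1303.7443.

[18] **Zampieri, G. and G. Gorni,** Local homeo- and diffeomorphisms: invertibility and convex image, *Bull. Austral. Math. Soc.*, **49** (1994), 377–398.
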